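# A Short Proof of Convergence for Distributional Utility Preference Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang, Xu and Zhang introduced distributional utility preference robust optimization (DUPRO) and showed that its optimal value converges to the true one when the ambiguity set is an ellipsoid or a bootstrap confidence region. We give short proofs of both results. The bootstrap theorem originally rests on the ellipsoid argument, on concentration of the sample covariance matrix, and on a limit theorem of Yeh and Singh for Tukey depth regions. Our proof uses none of these. It needs a variance bound, the classical limit theorems, and the fact that a halfspace meeting a cube contains an orthant at one of the cube's corners. The absolute continuity hypothesis is removed, the constants in the ellipsoid case become independent of the breakpoints, and an exponential bound follows in the bootstrap case.

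**Keywords.** Preference robust optimization, random utility, bootstrap ambiguity set, Tukey depth

## 1 Introduction

Preference robust optimization protects a decision against incomplete knowledge of the decision maker's utility function. Armbruster and Delage [1] and Hu and Mehrotra [8] do this by optimizing against the worst of a set of plausible utility functions. Hu et al. [9] let the utility function be random, replace it by a piecewise linear interpolant, and optimize against the worst of a set of distributions estimated from data.

The main theoretical result of [9] is that the resulting optimal value approaches the maximal true expected utility. Their Theorem 1 treats ellipsoidal ambiguity sets by comparing the sample covariance matrix with the true one. Their Theorem 2 treats the bootstrap set, which is built from the resamples of greatest Tukey depth. Its proof invokes a theorem of Yeh and Singh [12] to place that set inside a shrinking ellipsoid, and then repeats the argument for Theorem 1. We know of no other proof of these results.

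The following example shows why the step taken from [12] needs an argument, and what we put in its place.

**Example 1.** Put equal masses on $K$ points of a parabola. Each point has depth $1/K$, so the "deepest 95%" may include a point arbitrarily far from the others. Now consider instead a distribution that gives more than 95% of its mass to a square, and mass at least $p>0$ to each of the four outward quadrants at its corners. A halfplane that meets the square contains one of these quadrants, so every point of the square has depth at least $p$. Remote points have depth below $p$ and are therefore discarded.

Donoho and Gasko [4] and Dyckerhoff [6], among others, study the convergence of depth functions and depth regions. We need only boundedness of the regions, and Example 1 gives it without that theory.

The other ingredients are familiar. The bootstrap central limit theorem, which we reprove for bounded data, is in Bickel and Freedman [2]. Vanishing of depth at infinity is a standard property, see Zuo and Serfling [13]. The reading of a robust objective as a sample mean penalized by a standard deviation appears, for example, in Duchi and Namkoong [5]. The linear reweighting of the sample used below is that of Owen's Euclidean likelihood [11].

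This paper contributes the following.

- We prove the bootstrap theorem directly, in almost sure form and without absolute continuity. The whole proof consists of Proposition 1, Lemmas 1 and 2, and the few lines following Theorem 2. It includes the nonemptiness of the ambiguity set.
- We prove the ellipsoid theorem with no estimate on the covariance matrix and with explicit constants (Theorem 1).
- As a by-product, we obtain an exponential bound for the bootstrap model (Proposition 3), for which [9] gives no rate.

Sections 2 and 3 recall the utility functions and the models, Section 4 contains the proofs, and Section 5 closes with some remarks.

## 2 Random piecewise linear utility functions

The setting is that of [9, Section 5]. There are $M$ attributes, and the true random utility is $U(x)=\sum_{m=1}^M U_m(x_m)$. Almost surely, each $U_m$ is nondecreasing on $[a_m,b_m]$ and Lipschitz with modulus $L_m$, with $U_m(a_m)=0$ and $\sum_m U_m(b_m)=1$. The sum $L:=\sum_m L_m$ has finite mean. For a nonempty compact set $\mathfrak X\subseteq\prod_m[a_m,b_m]$, the true optimal value is
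$$\vartheta:=\max_{x\in\mathfrak X}\mathbb E[U(x)].$$

A *grid* is a choice of breakpoints $a_m=t_{m,0}<\dots<t_{m,I_m}=b_m$ for each attribute. Let $I:=\sum_m I_m\ge2$, and let $\Delta$ be the largest gap between consecutive breakpoints. As in [9], grids are refined so that $\Delta\to0$ when $I\to\infty$. For evenly spaced grids with equal $I_m$ we have $\Delta=O(1/I)$.

The increments $V_{m,i}:=U_m(t_{m,i})-U_m(t_{m,i-1})$, listed attribute by attribute, form a random vector $V$ in the simplex
$$\mathcal V:=\{v\in\mathbb R^I: v\ge0,\ v_1+\dots+v_I=1\}.$$
Write $\mu:=\mathbb E[V]$. The piecewise linear utility function with increments $v$ is
$$u(x;v)=f(x)^Tv,\qquad f_{m,i}(x):=\min\Big\{1,\max\Big\{0,\frac{x_m-t_{m,i-1}}{t_{m,i}-t_{m,i-1}}\Big\}\Big\}.$$
Thus $u(\cdot\,;V)$ interpolates $U$, and $0\le u(x;v)\le1$ for all $v\in\mathcal V$.

## 3 The data-driven models

Let $V^1,\dots,V^N$ be independent copies of $V$, with average $\bar V$. Put $d:=I-1$, and let $C:\mathbb R^I\to\mathbb R^d$ delete the last coordinate. Define
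$$Y^n:=C(V^n-\bar V),\qquad S:=\frac1N\sum_{n=1}^N Y^n(Y^n)^T,\qquad \Sigma:=\operatorname{Cov}(CV).$$
In [9] these matrices are called $S_{I-1}$ and $\Sigma_{I-1}$. Matrix square roots are symmetric (see Remark 2 for other conventions), and $\mathfrak B(\rho)$ is the closed Euclidean ball of radius $\rho$ about $0\in\mathbb R^d$.

Both ambiguity sets of [9] consist of all distributions on $\mathcal V$ whose mean lies in a set of the form
$$\mathfrak F(W):=\{v\in\mathcal V: Cv=C\bar V-S^{1/2}w\ \text{ for some } w\in W\},$$
where $W\subseteq\mathbb R^d$ is compact. Since $u$ is linear in $v$, the DUPRO optimal value is
$$\vartheta(W):=\max_{x\in\mathfrak X}\ \min_{v\in\mathfrak F(W)}u(x;v).$$

### 3.1 The ellipsoid approach

For a sequence $\gamma_N\downarrow0$, set $\vartheta_{\rm elp}:=\vartheta(\mathfrak B(\sqrt{\gamma_N}))$. When $S$ is invertible, the constraint on $v$ reads $(Cv-C\bar V)^TS^{-1}(Cv-C\bar V)\le\gamma_N$, as in [9]. Our form also makes sense for singular $S$.

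### 3.2 The bootstrap approach

The standing assumption of [9] is needed only for this approach.

**Assumption 1.** The matrix $\Sigma$ is invertible.

Given the sample, draw $Y^{*1},\dots,Y^{*N}$ independently and uniformly from the list $Y^1,\dots,Y^N$, and set
$$Z:=\frac1{\sqrt N}\sum_{n=1}^N Y^{*n},\qquad S^*:=\frac1N\sum_{n=1}^N Y^{*n}(Y^{*n})^T-\frac{ZZ^T}{N},\qquad T^*:=(S^*)^{-1/2}Z. \tag{1}$$
Here $S^*$ is the covariance matrix of the resample and $T^*$ is its studentized mean. We take $T^*=0$ if $S^*$ is singular. Let $Q_N$ be the law of $T^*$ given the sample. This law corresponds to infinitely many resamples, which is the case considered in [9, Theorem 2].

The Tukey depth of $y\in\mathbb R^d$ under a law $Q$ is
$$\mathrm{TD}(Q,y):=\inf_{\|s\|=1}Q\{z: s^T(z-y)\ge0\}.$$
Fix $\alpha\in(0,1)$. Retain the atoms of $Q_N$ in order of decreasing depth until their total mass reaches $1-\alpha$, and let $\mathfrak W_{1-\alpha}$ be their convex hull. However ties are broken, each retained point $w$ satisfies
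$$Q_N\{y:\mathrm{TD}(Q_N,y)>\mathrm{TD}(Q_N,w)\}\le1-\alpha. \tag{2}$$
The bootstrap optimal value is $\vartheta_{\rm bts}:=\vartheta(\mathfrak W_{1-\alpha}/\sqrt N)$. If $S$ is singular or the ambiguity set is empty, we set $\vartheta_{\rm bts}=+\infty$, so that these cases count as failures.

## 4 Quantification of the errors

### 4.1 A deterministic error bound

Denote the sampling error by
$$R_N:=\max_{x\in\mathfrak X}|f(x)^T(\bar V-\mu)|\le\|\bar V-\mu\|_1 .$$
The next proposition serves both models.

**Proposition 1.** *If $W\subseteq\mathfrak B(\rho)$ and $\mathfrak F(W)\neq\emptyset$, then*
$$|\vartheta(W)-\vartheta|\le\frac\rho2+R_N+\mathbb E[L]\Delta .$$

*Proof.* Fix $x\in\mathfrak X$. For $v\in\mathcal V$ we have $u(x;v)=f_I(x)+g^TCv$, where $g_j:=f_j(x)-f_I(x)$ for $j\le d$. Hence $g^TSg$ is the empirical variance of the numbers $u(x;V^n)$. They lie in $[0,1]$, so this variance is at most $1/4$. For $v\in\mathfrak F(W)$, the Cauchy–Schwarz inequality gives
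$$|u(x;v)-u(x;\bar V)|=|g^TS^{1/2}w|\le\rho\sqrt{g^TSg}\le\rho/2. \tag{3}$$
Next, $|u(x;\bar V)-u(x;\mu)|\le R_N$ by definition. Finally, on $[t_{m,i-1},t_{m,i}]$ both $U_m$ and its interpolant lie between $U_m(t_{m,i-1})$ and $U_m(t_{m,i})$, so they differ by at most $L_m\Delta$. Summing over $m$ and taking expectations gives $|u(x;\mu)-\mathbb E[U(x)]|\le\mathbb E[L]\Delta$.

These three bounds are uniform in $v$ and $x$, so their sum bounds the difference of the optimal values. $\square$

The matrix $S$ that shapes the ambiguity set also gives the sample variance of a bounded utility. For this reason it never has to be compared with $\Sigma$ in (3).

### 4.2 Convergence with ellipsoidal ambiguity

It remains to bound $R_N$. We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10]. If $F_N$ is the empirical distribution function of $N$ independent real random variables with a common distribution function $F$, then
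$$\operatorname{Prob}\big(\sup|F_N-F|>s\big)\le2e^{-2Ns^2}\qquad(s>0). \tag{4}$$

**Proposition 2.** *For every grid, every $N$ and every $t>0$,*
$$\operatorname{Prob}(R_N\ge t)\le3e^{-Nt^2/(4M^2)}.$$

*Proof.* For $z\in\mathbb R^I$ let $\|z\|_*:=\max_k|z_1+\dots+z_k|$. Each attribute contributes to $f(x)^Tz$ a convex combination of two sums of consecutive coordinates of $z$. Therefore $R_N\le2M\|\bar V-\mu\|_*$.

Given the sample, draw independent indices $J_n\in\{1,\dots,I\}$ with probability vectors $V^n$, and let $\hat\mu$ be their empirical probability vector. Then $\mathbb E[\hat\mu\mid V^1,\dots,V^N]=\bar V$, while unconditionally the $J_n$ are independent with law $\mu$. By Jensen's inequality and (4),
$$\mathbb E\,e^{N\|\bar V-\mu\|_*^2}\le\mathbb E\,e^{N\|\hat\mu-\mu\|_*^2}\le1+\int_1^\infty2y^{-2}\,dy=3 .$$
Markov's inequality gives the claim. $\square$

This is a uniform bound for the mean of a monotone process; see Clerico et al. [3] for other bounds of that kind. Inequality (4) serves only to make the constants independent of the grid, and it is not used for Theorem 2.

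**Theorem 1 (ellipsoidal ambiguity).** *Let $\epsilon>0$. For every grid with $\mathbb E[L]\Delta\le\epsilon/4$ and every $N$ with $\gamma_N\le\epsilon^2/4$,*
$$\operatorname{Prob}(|\vartheta_{\rm elp}-\vartheta|\ge\epsilon)\le3e^{-N\epsilon^2/(16M^2)} .$$

*Proof.* The set $\mathfrak F(\mathfrak B(\sqrt{\gamma_N}))$ contains $\bar V$, so Proposition 1 gives $|\vartheta_{\rm elp}-\vartheta|\le\epsilon/2+R_N$. Apply Proposition 2 with $t=\epsilon/2$. $\square$

For $\tau\in(0,1)$, the probability is thus at most $\tau$ once $I\ge I_0(\epsilon)$, $\gamma_N\le\epsilon^2/4$ and $N\ge16M^2\epsilon^{-2}\ln(3/\tau)$. For evenly spaced grids, $I_0(\epsilon)=O(1/\epsilon)$. This is [9, Theorem 1] with its rates.

**Remark 1.** A condition $\gamma_N=O(\epsilon^2)$ is also imposed in the proof in [9], although it is not displayed in the rate stated there. That rate absorbs it when $\gamma_N=O(1/N)$, but in general it cannot be dropped.

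To see this, let $\mathfrak X=\{x\}$, where $x$ is a grid point and $U(x)$ is not constant. Let $\bar y$ and $\hat\sigma^2$ be the empirical mean and variance of the numbers $y_n:=u(x;V^n)$, which are independent copies of $U(x)$. If $0<\gamma_N\le\hat\sigma^2$, the convex combination of the $V^n$ with weights $\big(1-\sqrt{\gamma_N}(y_n-\bar y)/\hat\sigma\big)/N$ corresponds to $w=\sqrt{\gamma_N}S^{1/2}g/\hat\sigma$. It attains equality in the first inequality of (3), so $\vartheta_{\rm elp}=\bar y-\hat\sigma\sqrt{\gamma_N}$. For $\gamma_N=1/\ln N$ the error is then of order $(\ln N)^{-1/2}$.

### 4.3 Convergence with bootstrap ambiguity

We first turn Example 1 into a lemma.

**Lemma 1.** *Let probability laws $Q_N$ on $\mathbb R^d$ converge weakly to a nondegenerate normal law $G$. There is $r>0$, depending only on $G$ and $\alpha$, such that for all large $N$ every $w$ satisfying (2) lies in $\mathfrak B(r)$.*

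*Proof.* Choose a cube $H=[-h,h]^d$ with $G(H)>1-\alpha$. For $\kappa\in\{-1,1\}^d$ let
$$O_\kappa:=\{z:\kappa_jz_j\ge h\ \text{ for all }j\}$$
be the orthant at the corner $h\kappa$. Choose $p$ with $0<p<\min_\kappa G(O_\kappa)$, and then $r$ with $G\{\|z\|\ge r\}<p$. These finitely many sets have $G$-null boundaries, so for all large $N$,
$$Q_N(H)>1-\alpha,\qquad \min_\kappa Q_N(O_\kappa)>p,\qquad Q_N\{\|z\|\ge r\}<p .$$

Let $y\in H$ and $\|s\|=1$, and choose $\kappa$ with $\kappa_js_j\ge0$ for all $j$. For $z\in O_\kappa$, every term $s_j(z_j-y_j)$ is nonnegative. So $O_\kappa\subseteq\{z:s^T(z-y)\ge0\}$, and hence $\mathrm{TD}(Q_N,y)\ge p$.

If $\|w\|\ge r$, the halfspace $\{z:w^T(z-w)\ge0\}$ lies in $\{\|z\|\ge r\}$, so $\mathrm{TD}(Q_N,w)<p$. Every point of $H$ is then strictly deeper than $w$. Since $Q_N(H)>1-\alpha$, (2) fails. $\square$

From now on, $r=r(d,\alpha)$ is the radius belonging to the standard normal law. The second lemma checks the two hypotheses of Proposition 1.

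**Lemma 2.** *Take any deterministic sequence of samples from $\mathcal V$, with sizes $N\to\infty$, along which $S$ converges to an invertible matrix $\Gamma$. Then for all large $N$,*
$$\mathfrak W_{1-\alpha}\subseteq\mathfrak B(r)\qquad\text{and}\qquad\mathfrak F(\mathfrak W_{1-\alpha}/\sqrt N)\ne\emptyset. \tag{5}$$

*Proof.* The $Y^{*n}$ are independent, with mean $0$, covariance $S$ and entries in $[-1,1]$. For each $s\in\mathbb R^d$, Taylor's formula gives
$$\mathbb E\,e^{\mathrm i s^TZ}=\Big(1-\frac{s^TSs}{2N}+O(N^{-3/2})\Big)^N\longrightarrow e^{-s^T\Gamma s/2}.$$
By Lévy's continuity theorem, $Z$ converges in law to $\mathcal N(0,\Gamma)$. In (1), the first term of $S^*$ has mean $S$ and entries of variance at most $1/N$, and the second tends to $0$ in probability. Thus $S^*\to\Gamma$ in probability. By Slutsky's lemma, $Q_N$ converges weakly to the standard normal law. Lemma 1 and convexity of the ball give the inclusion in (5).

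Now take any $w\in\mathfrak W_{1-\alpha}/\sqrt N$ and put
$$v:=\frac1N\sum_{n=1}^N\big(1-(Y^n)^TS^{-1/2}w\big)V^n .$$
Since $\sum_nY^n=0$, the weights sum to one and $Cv=C\bar V-S^{1/2}w$. The weights are positive for large $N$, because $\|w\|\le r/\sqrt N$ while $Y^n$ and $S^{-1/2}$ stay bounded. Hence $v\in\mathcal V$, and so $v\in\mathfrak F(\mathfrak W_{1-\alpha}/\sqrt N)$. $\square$

The main theorem follows at once.

**Theorem 2 (bootstrap ambiguity).** *For every grid satisfying Assumption 1,*
$$\limsup_{N\to\infty}|\vartheta_{\rm bts}-\vartheta|\le\mathbb E[L]\Delta\qquad\text{almost surely.} \tag{6}$$
*Consequently, for any $\epsilon>0$ and $\tau\in(0,1)$ there is $I_0$, and for each such grid with $I\ge I_0$ there is $\hat N_0$, such that*
$$\operatorname{Prob}(|\vartheta_{\rm bts}-\vartheta|\ge\epsilon)\le\tau\qquad\text{for all }N\ge\hat N_0 .$$

*Proof.* By the strong law of large numbers, almost surely $\bar V\to\mu$ and $S\to\Sigma$. On such a sample path, Lemma 2 and Proposition 1 give
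$$|\vartheta_{\rm bts}-\vartheta|\le\frac r{2\sqrt N}+\|\bar V-\mu\|_1+\mathbb E[L]\Delta$$
for all large $N$, which proves (6). Choose $I_0$ so that $\mathbb E[L]\Delta<\epsilon$ for $I\ge I_0$. The indicator of $\{|\vartheta_{\rm bts}-\vartheta|\ge\epsilon\}$ then tends to $0$ almost surely, so its expectation tends to $0$. $\square$

This is [9, Theorem 2], without its hypothesis of absolute continuity. We have made explicit that the grid is chosen before $\hat N_0$. The proof in [9] uses the same order, since it takes $\hat N_0$ from a limit theorem in fixed dimension. The order is also forced: $S$ and $S^*$ have rank at most $N-1$, so studentization is impossible when $I>N$.

**Remark 2.** The conventions of Section 3 do not affect the theorem.

- Singular resamples have vanishing probability in Lemma 2. They may be discarded, or assigned any value of $T^*$.
- The covariance divisor $N-1$ in place of $N$ cancels from the bootstrap set, because depth is invariant under scaling. In Theorem 1 it replaces $\gamma_N$ by $\gamma_NN/(N-1)$.
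- One may use any factor $A(S)$ with $A(S)^TA(S)=S$ that is continuous in $S$, such as the Cholesky factor. The limit of $Q_N$ is still a nondegenerate normal law, so Lemma 1 applies. The rest of the proof goes through with the bounded set $S^{-1/2}A(S)\mathfrak W_{1-\alpha}$ in place of $\mathfrak W_{1-\alpha}$.

Hu et al. relate the size of $\hat N_0$ to the speed of convergence of the depth regions, which they leave open. Since Lemma 2 is deterministic, we can obtain a rate without knowing that speed. We use Hoeffding's inequality [7]: an average of $N$ independent $[0,1]$-valued variables deviates from its mean by $\eta$ or more with probability at most $2e^{-2N\eta^2}$.

**Proposition 3.** *Fix $\alpha$ and a grid satisfying Assumption 1. There are $\eta,N_1>0$ such that, for every $\epsilon>0$ with $\mathbb E[L]\Delta\le\epsilon/4$ and every $N\ge\max\{N_1,4r^2/\epsilon^2\}$,*
$$\operatorname{Prob}(|\vartheta_{\rm bts}-\vartheta|\ge\epsilon)\le3e^{-N\epsilon^2/(16M^2)}+4d^2e^{-2N\eta^2}.$$

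*Proof.* There is $N_1$ such that (5) holds for every sample of size $N\ge N_1$ with $S\succeq\Sigma/2$. Otherwise there would be counterexamples of growing size. Their matrices $S$ are bounded, so along a subsequence they converge to some $\Gamma\succeq\Sigma/2$, contradicting Lemma 2. On the event $S\succeq\Sigma/2$, Proposition 1 therefore gives $|\vartheta_{\rm bts}-\vartheta|\le\epsilon/2+R_N$, and Proposition 2 yields the first term.

The matrix $S$ is a continuous function of the $d+d^2$ first and second empirical moments of the vectors $CV^n$. Hence there is $\eta>0$ such that $S\succeq\Sigma/2$ whenever all these moments are within $\eta$ of their means. Hoeffding's inequality and a union bound yield the second term. $\square$

## 5 Conclusions

Both convergence theorems of [9] follow from one deterministic inequality, in which an ambiguity radius $\rho$ costs at most $\rho/2$ in utility. For the bootstrap model, comparing a cube with its corner orthants shows that this radius is $O(N^{-1/2})$. Neither the limiting shape of the depth region nor its coverage probability is needed.

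The threshold $N_1$ in Proposition 3 comes from compactness and is not explicit. The higher-order accuracy of the bootstrap region, also asked about in [9], is a separate question that this argument does not address.
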